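\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\bary}{\boldsymbol{b}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Mutual Information as a Conductance:\\ Resistor Networks and the Capacity of a\\ Discrete Memoryless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beretta, Chiarot, Cin\`a and Pelillo proposed to compute the capacity of a discrete memoryless channel by running a vector flow on an analog circuit. They left its logarithmic modules as black boxes and its sensitivity to errors open. We show that linear resistors can replace those modules. For every channel, the mutual information is exactly the conductance of an explicit continuum of resistors fed by ideal transformer taps, in which each conductance is proportional to one input probability. For $n$ inputs, $m$ outputs and capacity $C>0$, a uniform error $\eps C$ is achieved with $O(nm\log(n/\eps)\log(2/\eps))$ resistors, and with polynomially many if taps are forbidden. In an idealized thermal model, such a network finds the capacity by heating itself. The relative error is $O(\eps+\delta)$ after time $O(\eps^{-1}\log n)$, with constants independent of the channel, even if every conductance drifts by a small relative amount $\delta$. The representation also yields a Shannon-Hagelbarger theorem and a Baum-Eagon inequality for mutual information. In particular, the parameter-free discrete replicator dynamics converges monotonically to an optimal input distribution from every interior point.
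\end{abstract}

\begin{IEEEkeywords}
Analog computation, Baum-Eagon inequality, capacity, discrete memoryless channel, effective conductance, mutual information, replicator dynamics, vector flow.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} capacity $C$ of a discrete memoryless channel (DMC) is the maximum of the mutual information $I(\z)$ over the input distributions $\z$ \cite{shannon}. The standard way to compute it is the Blahut-Arimoto algorithm (BAA) \cite{arimoto,blahut}, whose additive error after $k$ steps from the uniform distribution on $n$ inputs is at most $(\ln n)/k$. Later work lengthened its steps according to the noise of the channel \cite{matz,yusq,rama}, studied its local speed \cite{nakagawa}, or replaced it by dual smoothing \cite{sutter}.

Beretta \textit{et al.} \cite{beretta} took a continuous-time view; see \cite{beretta2,wang} for further work in this direction. If $D_i(\z)$ is the divergence of the $i$th row of the channel from the current output distribution, their flow on the simplex reads
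\begin{equation}\label{eq:flow}
 \dot z_i=z_i\,[D_i(\z)-I(\z)].
\end{equation}
They recovered the BAA as a discretization of \eqref{eq:flow}, tested the Euler method numerically, and sketched an analog circuit. That circuit needs a nonlinear black box for each input, and it comes with no guarantee under perturbations. They also observed that, for \emph{polynomial} objectives, flows of this kind correspond to the Baum-Eagon map \cite{baum}, which is monotone without any step size. Two questions follow. Can simple, imprecise components run \eqref{eq:flow} and return the capacity? Does the Baum-Eagon inequality hold for mutual information?

This paper answers both through one fact: \emph{mutual information is the conductance of a linear resistor network}. The resistors are divided into $n$ banks, the conductances in bank $i$ are proportional to $z_i$, and the heat produced in that bank is $z_iD_i(\z)$. For every DMC with $C>0$ we prove the following.
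\begin{itemize}
\item The representation is exact for a continuum of resistors fed by ideal taps (Theorem~\ref{thm:exact}). Finite networks achieve error $\eps C$ on the whole simplex. Their size is nearly linear in that of the transition matrix, with optimal worst-case order in $\eps$. Ordinary two-terminal networks, without taps, do so with polynomial size (Theorem~\ref{thm:finite}).
\item The function $1/I$ is concave in the variables $1/z_i$. Every input distribution $\p$ achieves at least $C/(1+\chi^2(\z^*\|\p))$, where $\z^*$ is optimal. The map $z_i\mapsto z_iD_i(\z)/I(\z)$ strictly increases $I$ away from its fixed points (Theorem~\ref{thm:ineq}).
\item From every interior point, the iterates of this map converge to an optimal input distribution. A damped version, started at the uniform distribution, reaches \emph{relative} error $\eps$ in $O(\eps^{-1}\log n)$ steps, however small $C$ is (Theorem~\ref{thm:euler}). The BAA has no such bound.
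\item In an idealized model where conductance is proportional to excess temperature, the networks compute $C$ by self-heating. Relative errors $\delta$ in the conductances and thermal constants cost a relative error $O(\delta)$, whatever the channel and the size of the network (Theorem~\ref{thm:analog}).
\end{itemize}

Several ingredients come from earlier work. Resolvent integrals for the logarithm underlie Kosaki's formula for relative entropy \cite{kosaki} and, with quadrature, the conic approximations of \cite{fawzi}. For Gaussian channels, the I-MMSE relation \cite{guo} already writes mutual information as an integral of least-squares minima. Concavity of effective resistance is due to Shannon and Hagelbarger \cite{sh}; we use Melvin's argument \cite{melvin}, and Anantharam \cite{anantharam} gave an information-theoretic proof. Multiplicative reweighting of least-squares problems goes back to Lawson \cite{lawson,zhang} and to optimal design \cite{silvey}, where Yu \cite{yudesign} proved its monotonicity. Conductances that adapt to their load are used for path and flow problems in \cite{physarum,christiano}, while the classical circuits for nonlinear programming \cite{chua} encode the objective in nonlinear elements. We are not aware of an earlier realization of the mutual information of a general DMC by a resistor network, or of the inequalities for it stated above.

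Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:networks} treats flows on arbitrary networks, and Section~\ref{sec:capacity} specializes to channels and states the main results. Section~\ref{sec:examples} gives examples showing sharpness. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} cover an extension, the limitations and open questions. The longer proofs are in the appendices.

\section{Notations}\label{sec:notation}
\noindent Logarithms are natural and $[n]=\{1,\dots,n\}$. For $\z$ in the nonnegative orthant $\bbR^n_+$ we put $|\z|=\sum_i z_i$ and $\supp\z=\{i:z_i>0\}$. The simplex is $\Delta_n=\{\z\in\bbR^n_+:|\z|=1\}$, and its barycenter is $\bary=(1/n,\dots,1/n)$. We write $\KL{\cdot}{\cdot}$ for the Kullback-Leibler divergence and $\chi^2(\z\|\p)=\sum_{i\in\supp\z}z_i^2/p_i-1$. The convention $0\cdot\infty=0$ is used throughout.

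\section{Problem formulation}\label{sec:problem}
\noindent A DMC is a stochastic matrix $[W_{ij}]\in\bbR^{n\times m}$ with rows $\W_i$. We assume throughout that no column vanishes and that the rows are not all equal, so that $C>0$. For nonzero $\z\in\bbR^n_+$ let
\begin{gather*}
 \q(\z)=\frac1{|\z|}\sum_i z_i\W_i,\qquad D_i(\z)=\KL{\W_i}{\q(\z)},\\
 I(\z)=\sum_i z_iD_i(\z).
\end{gather*}
Thus $I$ is the mutual information on $\Delta_n$, extended homogeneously with degree one, and $C=\max_{\Delta_n}I$.

We use some standard facts \cite[Sec.~4.5]{gallager}. The function $I$ is concave and continuous, and for $\p\in\Delta_n$, $\q\in\Delta_m$,
\begin{equation}\label{eq:golden}
 \sum_i p_i\KL{\W_i}{\q}=I(\p)+\KL{\q(\p)}{\q}.
\end{equation}
A point $\z^*\in\Delta_n$ is optimal if and only if $D_i(\z^*)\le I(\z^*)$ for all $i$, with equality on $\supp\z^*$. All optimal inputs have the same output $\q^*$, whose entries are positive. By \eqref{eq:golden},
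\begin{equation}\label{eq:bounds}
 C\le\max_i\KL{\W_i}{\q},\quad C-I(\p)\ge\KL{\q(\p)}{\q^*},
\end{equation}
and the second relation is an equality if $\supp\p\subseteq\supp\z^*$.

\section{Vector flows on resistor networks}\label{sec:networks}
\subsection{Networks}
\noindent A \emph{network} is a finite multigraph whose edges are called resistors. Each resistor $e$ has a \emph{weight} $a_e>0$ and belongs to a \emph{bank} $i(e)\in[n]$. In the \emph{state} $\z\in\bbR^n_+$ its conductance is $a_ez_{i(e)}$. Some nodes, the \emph{taps}, are held at prescribed potentials in $[0,1]$. The potentials $\vv$ of the other nodes are free. With $d_e(\vv)$ the potential drop along $e$, define
\begin{equation}\label{eq:G}
 E_i(\vv)=\!\sum_{e:\,i(e)=i}\!a_ed_e(\vv)^2,\quad G(\z)=\min_{\vv}\sum_i z_iE_i(\vv).
\end{equation}
The minimizers are the solutions of Kirchhoff's laws, and they all give the same drops on resistors of positive conductance. Hence the power $P_i(\z)=z_iE_i(\vv)$ dissipated in bank $i$ is well defined, and $G=\sum_iP_i$. Connecting networks in parallel adds these quantities.

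A network is \emph{ordinary} if its only taps are two terminals at potentials $0$ and $1$. Then $G$ is the usual effective conductance. In general the taps can be drawn from an ideal autotransformer, and $G$ is still the conductance seen by the supply.

By \eqref{eq:G}, $G$ is concave, nondecreasing and homogeneous of degree one. We assume that $\Gamma=\max_{\Delta_n}G$ is positive, so that $G>0$ on the open orthant. Where $G>0$, the \emph{heat distribution} is
\[
 \Phi(\z)=\frac{(P_1(\z),\dots,P_n(\z))}{G(\z)}\in\Delta_n .
\]

\subsection{Self-heating flows}\label{subsec:heat}
\noindent Mount each bank on its own thermal body and let $z_i$ be the excess temperature of that body. Suppose that the bodies cool by Newton's law, that electrical transients are instantaneous, and that the supply delivers unit power. In suitable units,
\begin{equation}\label{eq:heat}
 \dot{\z}=\Phi(\z)-\z .
\end{equation}

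To model imperfections, fix $\delta\ge0$. At time $t$, let each weight be multiplied by its own factor in $[e^{-\delta},e^{\delta}]$, the tap potentials being unchanged. Call $\tilde G$ and $\tilde\Phi$ the resulting conductance and heat distribution. A \emph{$\delta$-trajectory} is an absolutely continuous solution of
\begin{equation}\label{eq:noisy}
 \dot z_i=\alpha_i(t)\tilde\Phi_i(\z,t)-\beta_i(t)z_i+\eta_i(t),\quad \z(0)=\bary,
\end{equation}
where $\alpha_i,\beta_i\in[e^{-\delta},e^\delta]$, $\eta_i\ge0$ and $\sum_i\eta_i\le\delta$. All perturbations are arbitrary measurable functions of time. The term $\eta_i$ covers stray heat, or a small conductance at ambient temperature.

At unit power the supply voltage $V$ satisfies $V^2=1/\tilde G$. The outputs of the device at time $T$ are
\[
 \hat\Gamma_T=\Big(\frac1T\int_0^TV^2\,dt\Big)^{-1},\qquad
 \hat{\z}_T=\frac{\int_0^T\z\,dt}{\int_0^T|\z|\,dt}.
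\]

\begin{theorem}[Tolerance]\label{thm:tolerance}
For every $\delta$-trajectory and every $T>0$,
\[
 \frac{e^{-3\delta}\,\Gamma}{1+(\ln n+3\delta)/T}\le\hat\Gamma_T\le e^{4\delta}G(\hat{\z}_T)\le e^{4\delta}\Gamma .
\]
\end{theorem}
\begin{IEEEproof}
The state stays positive because $\dot z_i\ge-e^\delta z_i$. Summing \eqref{eq:noisy} and using $e^\delta+\delta\le e^{2\delta}$ gives $\frac{d}{dt}|\z|\le e^{2\delta}-e^{-\delta}|\z|$. Hence $|\z|\le e^{3\delta}$ at all times. The harmonic mean $\hat\Gamma_T$ of $\tilde G$ is at most its arithmetic mean, and $\tilde G\le e^\delta G$. Concavity and homogeneity of $G$ now give the upper bounds.

For the lower bound we use Arimoto's potential \cite{arimoto}. Let $\z^*\in\Delta_n$ maximize $G$, and let $\vv$ be the potentials of the perturbed network at unit voltage. Then $\tilde\Phi_i\ge e^{-\delta}z_iE_i(\vv)V^2$, and $\sum_iz_i^*E_i(\vv)\ge\Gamma$ by \eqref{eq:G}. Therefore
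\[
 \frac{d}{dt}\sum_iz_i^*\ln z_i\ge e^{-2\delta}\Gamma V^2-e^\delta
\]
almost everywhere. The integral of the left side over $[0,T]$ is at most $\ln n+3\delta$, and the claim follows.
\end{IEEEproof}

\subsection{Flow discretization}
\noindent The Euler method with step $\tau$ turns \eqref{eq:heat} into
\begin{equation}\label{eq:euler}
 \z^{(k+1)}=(1-\tau)\z^{(k)}+\tau\,\Phi(\z^{(k)}).
\end{equation}
Its analysis rests on a form of Thomson's classical principle.

\begin{lemma}[Thomson's principle]\label{lem:thomson}
Let $\z,\p\in\bbR^n_+$ and $B=\{i:P_i(\z)>0\}$. If $p_i>0$ for all $i\in B$, then
\begin{equation}\label{eq:thomson}
 G(\p)\ge2G(\z)-\sum_{i\in B}\frac{z_i}{p_i}P_i(\z).
\end{equation}
If equality holds, every resistor of a bank in $B$ carries the same current in the two states.
\end{lemma}
\begin{IEEEproof}
Let $d_e$ and $d'_e$ be the drops in the states $\z$ and $\p$. Optimality in \eqref{eq:G} gives $\sum_ea_ez_{i(e)}d_e(d'_e-d_e)=0$, that is, $\sum_ea_ez_{i(e)}d_ed'_e=G(\z)$. Banks outside $B$ contribute nothing to this sum. Hence
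\begin{align*}
 0&\le\sum_{i\in B}\ \sum_{e:\,i(e)=i}\frac{a_e}{p_i}(p_id'_e-z_id_e)^2\\
 &\le G(\p)-2G(\z)+\sum_{i\in B}\frac{z_i}{p_i}P_i(\z),
\end{align*}
which proves both statements.
\end{IEEEproof}

For $\z\in\Delta_n$ and $\p=\Phi(\z)$, the sum in \eqref{eq:thomson} is at most $G(\z)$. Thus $G(\Phi(\z))\ge G(\z)$. In the language of optimal design, this is Yu's monotonicity theorem for the $c$-criterion \cite{yudesign}.

\section{Computing the capacity}\label{sec:capacity}
\subsection{A network for the mutual information}
\noindent For an output $j$ and a scale $s>0$, the \emph{star} $(j,s)$ has one free node, its center, and $n$ resistors. The $i$th resistor belongs to bank $i$ and joins the center to a tap, with
\[
 \text{weight }\ W_{ij}+s,\qquad \text{tap potential }\ \frac{W_{ij}}{W_{ij}+s}.
\]
We write $G^{j,s}$ and $P_i^{j,s}$ for its conductance and its powers.

\begin{theorem}[Mutual information is a conductance]\label{thm:exact}
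For every nonzero $\z\in\bbR^n_+$ and every $i\in[n]$,
\begin{align*}
 z_iD_i(\z)&=\sum_{j=1}^m\int_0^\infty P_i^{j,s}(\z)\,\frac{ds}{s},\\
 I(\z)&=\sum_{j=1}^m\int_0^\infty G^{j,s}(\z)\,\frac{ds}{s}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The potential of the center is the mean of the tap potentials, weighted by the conductances. With $\q=\q(\z)$, it equals
\[
 \frac{\sum_iz_iW_{ij}}{\sum_iz_i(W_{ij}+s)}=\frac{q_j}{q_j+s}.
\]
Hence $P_i^{j,s}(\z)=z_i\,\kappa_{W_{ij},q_j}(s)$, where
\begin{align}
 \kappa_{x,y}(s)&=(x+s)\Big(\frac{x}{x+s}-\frac{y}{y+s}\Big)^2\notag\\
 &=\frac{s^2(x-y)^2}{(x+s)(y+s)^2}.\label{eq:kernel}
\end{align}
For $x\ge0$ and $y>0$, the partial fraction expansion
\[
 \frac{\kappa_{x,y}(s)}{s}=\frac{x}{y+s}-\frac{x}{x+s}-\frac{y(x-y)}{(y+s)^2}
\]
gives
\begin{equation}\label{eq:integral}
 \int_0^\infty\kappa_{x,y}(s)\,\frac{ds}{s}=x\ln\frac xy-x+y .
\end{equation}
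If $z_i>0$ and $q_j=0$, then $W_{ij}=0$ and both sides of \eqref{eq:integral} vanish. Summing over $j$ cancels the linear terms and proves the first identity. Summing over $i$ proves the second.
\end{IEEEproof}

The heat distribution of this continuum of stars is therefore
\begin{equation}\label{eq:BE}
 \Phi_i(\z)=\frac{z_iD_i(\z)}{I(\z)} .
\end{equation}
On the simplex, \eqref{eq:heat} becomes $\dot z_i=z_i(D_i-I)/I$. So \emph{the self-heating flow is the flow \eqref{eq:flow} up to a change of time}. We next pass to finite networks.

\begin{theorem}[Finite synthesis]\label{thm:finite}
Let $0<\eps<1$. Call a network $\eps$-faithful to a DMC if $|G(\z)-I(\z)|\le\eps C$ for all $\z\in\Delta_n$.
\begin{itemize}
\item[(a)] Put $M_j=\max_iW_{ij}$ and
\[
 h=\frac{\pi^2}{\ln(1+12/\eps)},\qquad K=\Big\lceil\frac{\ln(16n/\eps)}{h}\Big\rceil .
\]
Connect in parallel the stars $(j,M_je^{\ell h})$, for $j\in[m]$ and integers $|\ell|\le K$, and multiply all weights by $h$. This network of $nm(2K+1)$ resistors is $\eps$-faithful.
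\item[(b)] Every DMC has an explicit ordinary $\eps$-faithful network with $O(n^3m\,\eps^{-3}\log(n/\eps)\log(2/\eps))$ resistors.
\item[(c)] For the noiseless binary channel, every $\eps$-faithful network has $\Omega(\log^2(1/\eps))$ resistors as $\eps\to0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We prove (a) here, and (b) and (c) in Appendix~\ref{app:networks}.

First keep all integers $\ell$. This is a trapezoidal rule, which we analyze in the standard way \cite{trefethen}. Fix $x\ge0$ and $y>0$, and put $F(\theta)=\kappa_{x,y}(e^\theta)$. If $c\ge0$ and $\re s\ge0$, then $|c+s|\ge(c+|s|)/\sqrt2$. So $F$ is analytic on the strip $|\im\theta|\le\pi/2$, where $|F(\theta)|\le2^{3/2}F(\re\theta)$, and it decays exponentially as $\re\theta\to\pm\infty$. Shifting the contour bounds its Fourier transform by $|\hat F(\xi)|\le2^{3/2}e^{-\pi|\xi|/2}\int F$. Poisson summation then gives, for every real $\theta_0$,
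\[
 \Big|h\sum_{\ell\in\mathbb Z}F(\theta_0+\ell h)-\int F\Big|\le\frac{2^{5/2}\int F}{e^{\pi^2/h}-1}\le\frac\eps2\int F .
\]
By Theorem~\ref{thm:exact}, the total conductance of all these stars differs from $I(\z)$ by at most $\eps C/2$.

Now delete the stars with $|\ell|>K$. Let $\omega_j=M_j-\min_iW_{ij}$ and $s=M_je^{\ell h}$. Using the trial potential $M_j/(M_j+s)$ at the center, we get for $\z\in\Delta_n$
\[
 G^{j,s}(\z)\le\sum_iz_i\kappa_{W_{ij},M_j}(s)\le\frac{\omega_j^2s}{(M_j+s)^2}\le\frac{\omega_j^2}{M_j}e^{-|\ell|h}.
\]
The deleted conductance is thus at most $2e^{-Kh}\sum_j\omega_j^2/M_j$. For $x,y\le M_j$, the right side of \eqref{eq:integral} is at least $(x-y)^2/(2M_j)$. Keeping only the largest and the smallest entry of each column, we obtain
\[
 C\ge I(\bary)\ge\frac1{4n}\sum_j\frac{\omega_j^2}{M_j}.
\]
So the deleted conductance is at most $8ne^{-Kh}C\le\eps C/2$.
\end{IEEEproof}

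Neither construction uses the value of $C$ or an optimal input. For $n=100$ and $\eps=0.01$, part (a) takes $19$ resistors per entry of the transition matrix.

\subsection{Inequalities for the mutual information}
\noindent In this subsection and the next, $\Phi$ is the map \eqref{eq:BE}. Since $D_i=\partial I/\partial z_i$ on the open orthant, it is the Baum-Eagon map of the homogeneous function $I$. It is also the discrete replicator dynamics \cite{hofbauer} with payoffs $D_i$. The theorem of \cite{baum} concerns polynomials with nonnegative coefficients and does not apply to $I$.

\begin{theorem}[Network inequalities]\label{thm:ineq}
Let $\z,\p\in\Delta_n$ with $I(\z)>0$, and let $B=\{i:z_iD_i(\z)>0\}$.
\begin{itemize}
\item[(a)] If $p_i>0$ for all $i\in B$, then
\[
 I(\p)\sum_{i\in B}\frac{z_i^2}{p_i}D_i(\z)\ge I(\z)^2 .
\]
\item[(b)] (Shannon-Hagelbarger) The function $\boldsymbol r\mapsto1/I(1/r_1,\dots,1/r_n)$ is concave on $(0,\infty)^n$.
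\item[(c)] For every optimal input distribution $\z^*$,
\[
 I(\p)\ge\frac{C}{1+\chi^2(\z^*\|\p)} .
\]
\item[(d)] (Baum-Eagon) $I(\Phi(\z))\ge I(\z)$, with equality only if $\Phi(\z)=\z$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\p\in\bbR_+^n$ be positive on $B$. Apply Lemma~\ref{lem:thomson} to each star and integrate. Theorem~\ref{thm:exact} gives
\begin{equation}\label{eq:additive}
 I(\p)\ge2I(\z)-\Sigma,\qquad\Sigma=\sum_{i\in B}\frac{z_i^2}{p_i}D_i(\z).
\end{equation}
Applying this to $\p/\lambda$ yields $I(\p)\ge2\lambda I(\z)-\lambda^2\Sigma$. The choice $\lambda=I(\z)/\Sigma$ proves (a), without any normalization of $\p$.

Taking $p_i=1/r_i$ in (a) bounds the function in (b) by a linear function of $\boldsymbol r$ for each $\z$, with equality when $\z=\p/|\p|$. It is thus a minimum of linear functions, which proves (b). Part (c) is (a) with $\z=\z^*$, and is trivial if $\chi^2(\z^*\|\p)=\infty$.

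For $\p=\Phi(\z)$ we have $\Sigma=I(\z)\sum_{i\in B}z_i\le I(\z)$, so \eqref{eq:additive} gives the inequality in (d). Suppose that equality holds. Then it holds in Lemma~\ref{lem:thomson} for every $j$ and almost every $s$. Let $\q=\q(\z)$ and $\q'=\q(\p)$. Fix $i\in B$ and choose $j$ with $W_{ij}\ne q_j$. Equality of the currents in the $i$th resistor of the star $(j,s)$ reads
\[
 \frac{p_i(W_{ij}-q'_j)}{q'_j+s}=\frac{z_i(W_{ij}-q_j)}{q_j+s}.
\]
The right side is a nonzero rational function of $s$. Comparing poles and residues gives $q'_j=q_j$ and $p_i=z_i$. Since $\sum_{i\in B}p_i=1$, we conclude that $\p=\z$.
\end{IEEEproof}

\subsection{Comparison with the Blahut-Arimoto algorithm}
\noindent The BAA multiplies $z_i$ by $e^{D_i}$ and normalizes, whereas $\Phi$ multiplies it by $D_i$. The iteration \eqref{eq:euler} is the Euler method for \eqref{eq:flow} with the adaptive step $\tau/I(\z)$. A step costs $O(nm)$ operations, as for the BAA. For $\tau\le1$ it stays in the simplex, so the clipping used in \cite{beretta} is not needed.

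\begin{theorem}[Attaining capacity in discrete time]\label{thm:euler}
Let $\z^{(k)}$ follow \eqref{eq:euler} with the map \eqref{eq:BE}, from a point $\z^{(0)}\in\Delta_n$ with positive entries.
\begin{itemize}
\item[(a)] If $0<\tau\le1$, then $I(\z^{(k)})$ is nondecreasing and $\z^{(k)}$ converges to an optimal input distribution.
\item[(b)] If $0<\tau\le1/4$, $\z^{(0)}=\bary$ and $k\ge30\ln n$, then
\[
 I(\z^{(k)})\le C\le\Big(1+\frac{1.02\ln n}{\tau k}\Big)I(\z^{(k)}).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:euler}. Section~\ref{sec:examples} shows that (a) fails for every $\tau>1$, and that the BAA satisfies no bound of the form (b). The long-step variants of the BAA in \cite{matz,yusq,rama} also compensate for noise, but their guarantees depend on a bound for the contraction of the channel. Here one value of $\tau$ serves all channels.

\subsection{Analog implementation}
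\noindent The circuit of \cite{beretta} has two difficulties. One is the black boxes. The other is the stability of the simplex, which that paper addresses with a normalizing module. In fact its equation gives $\frac{d}{dt}(|\z|-1)=(1-I)(|\z|-1)$ to first order, so the simplex repels wherever $I<1$.

In a self-heating network, Kirchhoff's laws and Joule heating do the work of the black boxes. Moreover, \eqref{eq:heat} gives $\frac{d}{dt}(|\z|-1)=-(|\z|-1)$, so the simplex attracts. The capacity is read from the mean square voltage at the terminals.

\begin{theorem}[Attaining capacity by self-heating]\label{thm:analog}
Let $0<\eps<1$ and $\delta\ge0$, and take the network of Theorem~\ref{thm:finite}(a) or (b). Every $\delta$-trajectory satisfies, for all $T\ge(\ln n+3\delta)/\eps$,
\begin{gather*}
 (1-2\eps-3\delta)\,C\le\hat\Gamma_T\le(1+\eps)e^{4\delta}\,C,\\
 I(\hat{\z}_T)\ge(1-3\eps-7\delta)\,C .
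\end{gather*}
\end{theorem}
\begin{IEEEproof}
Faithfulness gives $|\Gamma-C|\le\eps C$. By Theorem~\ref{thm:tolerance},
\[
 e^{-3\delta}\,\frac{1-\eps}{1+\eps}\,C\le\hat\Gamma_T\le(1+\eps)e^{4\delta}C
\]
and $I(\hat{\z}_T)\ge G(\hat{\z}_T)-\eps C\ge e^{-4\delta}\hat\Gamma_T-\eps C$. It remains to use $e^{-x}(1-\eps)/(1+\eps)\ge1-x-2\eps$ for $x\ge0$.
\end{IEEEproof}

The errors of the individual resistors therefore do not accumulate. The order $\delta$ cannot be improved, because multiplying all weights by $e^{\pm\delta}$ multiplies the reading by $e^{\pm\delta}$. In network (a) the tap ratios are assumed exact. Network (b) has no intermediate taps, so every one of its component values may drift.

\section{Examples}\label{sec:examples}
\subsection{Binary symmetric channel}
\noindent Take the rows $(\frac{1+a}2,\frac{1-a}2)$ and $(\frac{1-a}2,\frac{1+a}2)$ with $0<a<1$, and the input $(\frac{1+t}2,\frac{1-t}2)$. Then $I=c(a)-c(at)$ and $C=c(a)$, where
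\[
 c(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\tfrac{x^2}2+O(x^4).
\]
As $a\to0$, the ratio $I/C$ tends to $1-t^2$, which is exactly the bound in Theorem~\ref{thm:ineq}(c). That bound is thus the best possible for every value of $\chi^2$.

Near $t=0$ we have $D_1=C-a^2t+O(t^2)$, so \eqref{eq:euler} maps $t$ to $(1-\tau a^2/C)\,t+O(t^2)$. The multiplier tends to $1-2\tau$ as $a\to0$. Hence, for every $\tau>1$ and small enough $a$, the optimum is repelling and steps near it decrease $I$.

\subsection{Noisy confusion channel}
\noindent Add the third row $(\frac12,\frac12)$, which leaves $C$ unchanged, and start at $\bary$. By symmetry the output stays uniform. The $k$th iterate of the BAA is proportional to $(e^{kC},e^{kC},1)$, so that $C/I=1+e^{-kC}/2$. The number of steps it needs for a fixed small relative error is unbounded as $a\to0$. The map $\Phi$ reaches the optimum in one step.

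\section{Discussion}\label{sec:discussion}
\noindent Lemma~\ref{lem:thomson} only needs each $E_i$ to be a sum of squares of affine functions. For this reason Theorem~\ref{thm:ineq}, apart from the equality case in (d), carries over to the Holevo information of density matrices $\rho_1,\dots,\rho_n$. Replace the stars of scale $s$ by
\[
 E_i(X)=\tr\big[(U_i-X)^*(\rho_i+s)(U_i-X)\big],
\]
where $U_i=\rho_i(\rho_i+s)^{-1}$ and $X$ is a free matrix. With $\sigma=\sum_iz_i\rho_i/|\z|$, the minimizer of $\sum_iz_iE_i$ is $X=\sigma(\sigma+s)^{-1}$. Let $(x_a,\boldsymbol e_a)$ and $(y_b,\boldsymbol f_b)$ be orthonormal eigensystems of $\rho_i$ and $\sigma$. Expanding the trace gives
\[
 E_i(X)=\sum_{a,b}|\langle\boldsymbol e_a,\boldsymbol f_b\rangle|^2\,\kappa_{x_a,y_b}(s).
\]
For $z_i>0$, \eqref{eq:integral} shows that this integrates to the quantum relative entropy $\KL{\rho_i}{\sigma}$. Then \eqref{eq:additive} and its consequences follow as before.

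The results have limits. The thermal model is idealized, and we report no experiment and no speed advantage of hardware over digital computation. Theorem~\ref{thm:euler}(b) improves on the BAA bound only when $C$ is small. It does not improve the order $1/k$, and we have not proved it for $1/4<\tau<1$.

\section{Conclusion}\label{sec:conclusion}
\noindent The mutual information of a DMC is the conductance of a continuum of linear resistors, and the flow of \cite{beretta} describes how that network warms up. This yields an explicit analog design, within an idealized thermal model, whose relative accuracy does not depend on the channel. It also brings the Shannon-Hagelbarger and Baum-Eagon inequalities to mutual information.

Two questions remain. Is there an ordinary $\eps$-faithful network whose size is polylogarithmic in $1/\eps$? Does a bound like Theorem~\ref{thm:euler}(b) hold for all $\tau<1$?

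\appendices
\section{Proofs about the finite networks}\label{app:networks}
\noindent We first show that a ladder can imitate a star without using its taps.

\begin{lemma}[Ladder]\label{lem:ladder}
Let $0\le U_1,\dots,U_n\le N<L$ be integers, let $a_i>0$, and put $Q(\z)=\min_c\sum_iz_ia_i(U_i-c)^2$. There is an ordinary network with at most $n(L+N)$ resistors such that, for all $\z\in\bbR^n_+$,
\[
 Q(\z)\le G(\z)\le\Big(\frac{L+N}{L-N}\Big)^2Q(\z).
\]
\end{lemma}
\begin{IEEEproof}
Take nodes $A_r$ and $B_r$ for $r\in\mathbb Z$. For all $i$ and $r$, join $A_r$ to $B_{r+U_i}$ by a resistor of bank $i$ and weight $(L+N)a_i$. Merge the nodes of index $\le0$ into the terminal $0$ and those of index $\ge L$ into the terminal $1$, and delete the loops. At most $L+N$ resistors remain in each bank.

Let $x_r$ and $y_r$ be any admissible potentials of $A_r$ and $B_r$, and put $c=\sum_r(x_r-y_r)$, a finite sum. By telescoping, the drops $y_{r+U_i}-x_r$ in bank $i$ add up to $U_i-c$. The Cauchy-Schwarz inequality gives $E_i\ge a_i(U_i-c)^2$, so $G\ge Q$.

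Conversely, let $c\in[0,N]$ attain $Q(\z)$, and let $f(t)$ be $(t-N)/(L-N)$ clipped to $[0,1]$. The potentials $x_r=f(r+c)$ and $y_r=f(r)$ are admissible. Each drop in bank $i$ is at most $|U_i-c|/(L-N)$ in absolute value, which gives the upper bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}(b)]
Start from the network of part (a). Consider one star, with weights $a_i$ and tap potentials $u_i$. Since $h<4$,
\[
 \frac{\max_ia_i}{\min_ia_i}\le\Lambda:=1+e^{Kh}=O(n/\eps).
\]
Let $\omega=\max_iu_i-\min_iu_i$. If $\omega=0$, the star has zero conductance and is deleted. Otherwise put $N=\lceil4n\Lambda/\eps\rceil$, and round each $u_i$ to the nearest point $\min_lu_l+\omega U_i/N$ with $U_i\in\{0,\dots,N\}$.

Before and after rounding, the optimal potential of the center lies in $[\min_iu_i,\max_iu_i]$. So the conductance of the star changes by at most $\omega^2\max_ia_i/N$ on $\Delta_n$. Its original conductance at $\bary$ is at least $\omega^2\min_ia_i/(2n)$. Summing over the stars, the total change is at most $(2n\Lambda/N)\,G(\bary)\le\eps C$, because $G(\bary)\le2C$.

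The rounded star has conductance $(\omega/N)^2Q(\z)$. Replace it by the ladder of Lemma~\ref{lem:ladder} with $L=N(1+\lceil5/\eps\rceil)$ and weights scaled by $(\omega/N)^2$. This multiplies its conductance by a factor in $[1,1+\eps]$. The total error is now at most $2\eps C+\eps(1+2\eps)C\le5\eps C$, and the size has grown by a factor of at most $L+N=O(n^2/\eps^3)$. Finally, replace $\eps$ by $\eps/5$.
\end{IEEEproof}

For part (c) we use Newman's theorem \cite{newman}: a rational function of degree at most $N$, with $N\ge5$, differs from $|t|$ by at least $\frac12e^{-9\sqrt N}$ somewhere on $[-1,1]$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}(c)]
Take an $\eps$-faithful network with $d$ resistors. Discard the directions in which both $E_1$ and $E_2$ are constant, which leaves at most $d$ variables, and diagonalize the two positive semidefinite Hessians simultaneously. Minimizing over each coordinate shows that, for $x>0$,
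\[
 f(x):=G(x,1)=c_0+c_1x+\sum_{r=1}^{d}\frac{w_rx}{x+s_r},
\]
with $c_0,c_1,w_r\ge0$ and $s_r>0$. On the other hand,
\[
 F(x):=I(x,1)=(1+x)\ln(1+x)-x\ln x,
\]
and $|f-F|\le2\eps$ on $(0,1]$.

Consider the sector $\{0<|x|<1,\ 0<\arg x<3\pi/4\}$. There $|x+s|\ge(|x|+s)\cos(3\pi/8)$ for $s>0$, so $|f|\le f(1)/\cos(3\pi/8)$. Hence $f-F$ is analytic in the sector and bounded by an absolute constant. The harmonic measure of the side $(0,1)$, seen from $\mathrm it$, is positive and continuous for $0<t\le1/2$ and tends to $1/3$ as $t\to0$. It is thus at least an absolute constant $\gamma>0$. The two-constants theorem \cite{ransford} gives $|f(\mathrm it)-F(\mathrm it)|=O(\eps^\gamma)$ for $0<t\le1/2$, and by conjugation for $-1/2\le t<0$.

Now $\re f(\mathrm it)$ is rational in $t$ of degree at most $2d$, while
\[
 \re F(\mathrm it)=\tfrac\pi2|t|+\re\big[(1+\mathrm it)\ln(1+\mathrm it)\big].
\]
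On $[-\frac12,\frac12]$ the last term is within $\eps$ of a Taylor polynomial of degree $O(\log(1/\eps))$. After rescaling $t$, we obtain a rational function of degree $2d+O(\log(1/\eps))$ within $O(\eps^\gamma)$ of $|t|$ on $[-1,1]$. Newman's theorem forces $d=\Omega(\log^2(1/\eps))$.
\end{IEEEproof}

\section{Proofs about the Euler method}\label{app:euler}
\noindent Let $\psi(x)=x\ln x-x+1$ for $x\ge0$. By Taylor's formula,
\begin{equation}\label{eq:phi}
 (x-1)^2=\psi(x)\varphi(x),\qquad\frac1{\varphi(x)}=\int_0^1\frac{(1-t)\,dt}{1-t+tx}.
\end{equation}
The function $\varphi$ is increasing. It is concave, being a multiple of a weighted harmonic mean of affine functions. We have $\varphi(0)=1$, $\varphi(1)=2$ and $\varphi'(1)=2/3$. Since it is analytic on $(0,\infty)$ and not affine, $\varphi$ is strictly concave. A tangent and a chord give
\begin{equation}\label{eq:phibounds}
 \varphi(x)\le\tfrac23(2+x)\ \ (x\ge0),\quad\varphi(x)\ge1+x\ \ (x\le1).
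\end{equation}
The first bound is familiar from proofs of Pinsker's inequality.

Below, $\z^*$ is an optimal input with support $S$, and $X_{ij}=W_{ij}/q_j^*$. Then
\begin{equation}\label{eq:X}
 \sum_iz_i^*X_{ij}=1,\qquad\sum_jq_j^*\psi(X_{ij})=C\quad(i\in S).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:euler}(a)]
\emph{Step 1: the outputs converge.} By Theorem~\ref{thm:ineq}(d) and concavity, a step increases $I$ strictly unless $\Phi(\z)=\z$. Let $I_\infty$ be the limit of $I(\z^{(k)})$. Since $0\le z_iD_i(\z)\le z_i\ln(1/z_i)$, the map $\Phi$ is continuous on the compact set $\{\z\in\Delta_n:I(\z)\ge I(\z^{(0)})\}$. So every limit point of the sequence is fixed by $\Phi$, and $\z^{(k+1)}-\z^{(k)}\to0$.

At a fixed point, $D_i=I$ on the support. Such a point is optimal for the channel restricted to its support, so its output is determined by that support. Thus $\q(\z^{(k)})$ has finitely many limit points. Its increments tend to zero, so it converges to some $\q_\infty$.

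\emph{Step 2: $I_\infty=C$.} Let $A$ be the set of inputs that stay positive at all steps. For $i\in A$ we have $\KL{\W_i}{\q_\infty}\le I_\infty$, since otherwise $z_i^{(k)}$ would eventually grow geometrically.

An input $i$ can be lost at step $k$ only if $\tau=1$ and $\W_i=\q(\z^{(k)})$. In that case $\W_i$ is a convex combination of the rows in $\supp\z^{(k)}$ that differ from $\q(\z^{(k)})$. These rows exist because $I>0$, and they survive the step. By induction, every row is a convex combination of rows in $A$. Convexity gives $\KL{\W_i}{\q_\infty}\le I_\infty$ for all $i$. By \eqref{eq:bounds}, $I_\infty=C$ and $\q_\infty=\q^*$.

\emph{Step 3: the inputs converge.} Let $\z^*$ be a limit point. It is optimal, and $S\subseteq A$. Write $\z=\z^{(k)}$, $\q=\q(\z)$, $\xi_j=q_j/q_j^*-1$ and $\nu=\sum_jq_j^*\xi_j^2$, so that $\nu\to0$. For $i\in S$,
\[
 D_i(\z)=C-g_i+O(\nu),\qquad g_i=\sum_{j\in J}q_j^*(X_{ij}-1)\xi_j,
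\]
where $J$ is the set of $j$ such that $X_{lj}\ne1$ for some $l\in S$. By \eqref{eq:X} and strict concavity,
\[
 \mu:=\max_{j\in J}\sum_iz_i^*\varphi(X_{ij})<2 .
\]
The Cauchy-Schwarz inequality, with \eqref{eq:phi} and \eqref{eq:X}, gives $g_i^2\le C\sum_{j\in J}q_j^*\varphi(X_{ij})\xi_j^2$. Hence $\sum_iz_i^*g_i^2\le\mu C\nu$. Also, by \eqref{eq:golden} and \eqref{eq:bounds},
\begin{gather*}
 \sum_iz_i^*(D_i(\z)-C)=\KL{\q^*}{\q}=\frac\nu2+o(\nu),\\
 \ln\frac C{I(\z)}\ge\frac{\KL{\q}{\q^*}}C=\frac\nu{2C}+o(\nu).
\end{gather*}
Expanding $\ln(D_i/C)$ to second order, we find
\[
 \sum_{i\in S}z_i^*\ln\frac{D_i(\z)}{I(\z)}\ge\Big(1-\frac\mu2\Big)\frac\nu C+o(\nu),
\]
which is nonnegative for large $k$. Since $\ln(1-\tau+\tau x)\ge\tau\ln x$, the divergence $\KL{\z^*}{\z^{(k)}}$ is eventually nonincreasing. It tends to zero along a subsequence, so $\z^{(k)}\to\z^*$.
\end{IEEEproof}

The rate needs a counterpart of Theorem~\ref{thm:ineq}(c) for the Kullback-Leibler divergence.

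\begin{lemma}\label{lem:kl}
If $\p\in\Delta_n$ has support $S$, then
\[
 I(\p)\ge C\big(1-\tfrac{28}9\KL{\z^*}{\p}\big).
\]
\end{lemma}
\begin{IEEEproof}
Sums over $i$ run over $S$. Put $r_i=(z_i^*+2p_i)/3$, $c_i=(p_i-z_i^*)^2/r_i$ and $u_j=\sum_ip_iX_{ij}$. Then $u_j-1=\sum_i(p_i-z_i^*)(X_{ij}-1)$. By \eqref{eq:phi}, the Cauchy-Schwarz inequality and the concavity of $\varphi$,
\[
 \psi(u_j)\varphi(u_j)\le\varphi\Big(\frac{1+2u_j}3\Big)\sum_ic_i\psi(X_{ij}).
\]
We have $\varphi(\frac{1+2u}3)\le\frac{14}9\varphi(u)$ for all $u\ge0$. For $u\ge1$ this follows from monotonicity. For $u<1$ it follows from \eqref{eq:phibounds}, since the left side is at most $(14+4u)/9$. By \eqref{eq:bounds} and \eqref{eq:X},
\[
 C-I(\p)=\sum_jq_j^*\psi(u_j)\le\tfrac{14}9\,C\sum_ic_i .
\]
Finally, by \eqref{eq:phibounds} again,
\[
 \KL{\z^*}{\p}=\sum_i\frac{(z_i^*-p_i)^2}{p_i\,\varphi(z_i^*/p_i)}\ge\frac12\sum_ic_i ,
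\]
and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:euler}(b)]
A step from $\z$ multiplies $z_i$ by $y_i=1-\tau+\tau D_i(\z)/I(\z)>0$. Define $\p\in\Delta_n$ by $p_i=\lambda z_i^*/y_i$, where $\lambda$ is the normalizing constant, and put $x=\KL{\z^*}{\p}$. Then $\sum_iz_i^*\ln y_i=x+\ln\lambda$, and by \eqref{eq:golden}
\[
 \lambda=\sum_ip_iy_i\ge1-\tau+\tau\frac{I(\p)}{I(\z)}.
\]
Lemma~\ref{lem:kl} and $I(\p)\ge0$ give
\[
 \sum_iz_i^*\ln y_i\ge x+\ln\Big[1-\tau+\frac{\tau C}{I(\z)}\max\{1-\tfrac{28}9x,0\}\Big].
\]
The right side is concave in $x$ on $[0,9/28]$ and increasing afterwards. It is therefore at least the smaller of
\[
 \ln\Big[1+\tau\Big(\frac C{I(\z)}-1\Big)\Big]\quad\text{and}\quad\frac9{28}+\ln(1-\tau).
\]
The second number exceeds $1/30$ when $\tau\le1/4$.

Over the first $k$ steps, the left sides add up to $\sum_iz_i^*\ln(nz_i^{(k)})\le\ln n$. So at one of these steps the left side is at most $(\ln n)/k\le1/30$, and hence so is the first number. Since $I$ is nondecreasing along the iteration,
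\[
 \frac C{I(\z^{(k)})}-1\le\frac{e^{(\ln n)/k}-1}\tau\le\frac{1.02\ln n}{\tau k},
\]
as claimed.
\end{IEEEproof}

\end{document}
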